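\documentclass[aps,notitlepage,nofootinbib,onecolumn,11pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hy}{\mathbb{H}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\SC}{\mathsf{S}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{Space--Time Cost of Classical Shadow Tomography\\ in Flat and Hyperbolic Geometries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Holographic shadows measure a quantum system through a tensor network that fills an auxiliary bulk. We determine how the geometry of the bulk limits what can be learned. Let $N$ qubits be placed freely among $\lambda N$ lattice sites, each with a fixed and sufficiently large number of qubits, and read out by a nearest-neighbor circuit of depth $T$ with mid-circuit measurements and feedforward. Copies are measured one at a time, without adaptation between copies. For $\lambda$ and $T$ above a constant, we prove that the optimal number of copies for estimating an arbitrary observable of unit Hilbert--Schmidt norm, named after the experiment, to constant accuracy is of order $\exp(Ne^{-\Theta(b)})$. Here $b=T^D\lambda^{D-1}$ in flat $D$-dimensional space and $b=T\log_2(2\lambda T)$ in the hyperbolic plane. Hyperbolic space of dimension $D+1\geq3$ obeys the law of flat dimension $D$. At constant depth, matching global Clifford shadows up to a constant factor therefore takes $\Theta(N\log N)$ sites in the flat plane and $N^{1+\Theta(1)}$ sites in the hyperbolic plane, and is impossible on a line. The lower bound allows arbitrary tensors. It shows that tree and holographic shadows of fixed bond dimension need $e^{\Omega(N)}$ copies to estimate some fidelities. The same threshold, $b=\Theta(\log N)$, governs unitary 2-designs of relative error $1/2$.
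\end{abstract}

\maketitle

\section{Introduction}

Classical shadow tomography \cite{HKP} turns copies of a quantum state into a classical record from which observables can be estimated later. Its basic guarantee for global observables comes from random Clifford measurements. A single shot gives an unbiased estimate of any observable $O$ with variance at most $3\Tr O^2$, whatever the state. In particular, the number of copies needed for a fidelity with a pure state does not grow with the number $N$ of qubits. Much effort has gone into obtaining this guarantee from simpler hardware.

One approach saves time. Logarithmic depth suffices on a line \cite{SHH,LL,Cho}, and depth $O(\log\log N)$ suffices with long-range gates and ancillas \cite{Cui}. Designs whose depth is optimal in $N$ can also be built without ancillas \cite{Du}. A second approach spends space. Mid-circuit measurements produce designs in constant depth on a square lattice, with circuits of size $N\,\mathrm{polylog}\,N$ \cite{Foxman}, and sparse long-range phase circuits lead to constant-depth shadows and state designs \cite{ZhangShadow,ZhangDesign}. Measurements with feedforward escape the light cones on which the depth lower bounds of Refs.~\cite{SHH,Cui} rest, so those bounds do not say how much space is needed.

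Zhang, Feng, Ippoliti and You \cite{ZFIY} made the geometry of this auxiliary space a design parameter. Their holographic shadows attach the system to a tree or to a hyperbolic tensor network with $O(N)$ tensors, which can be assembled by Bell measurements. At large local dimension they express the cost of Pauli estimation through minimal cuts, and find that stronger negative curvature lowers it. This raises a broader question. Given a bulk geometry, a volume and a running time, how good is the best possible shadow protocol?

We answer this question for flat and hyperbolic lattices of every dimension. A \emph{$(\lambda,T)$ device} occupies at most $\lambda N$ sites, holds at most $\kappa$ qubits per site, and runs $T$ rounds of nearest-neighbor gates with measurements and feedforward. The designer chooses the sites and the positions of the system qubits. Let $\SC(N,\lambda,T)$ be the least number of copies with which such devices can estimate any later-named observable with $\Tr O^2\leq1$ to accuracy $1/3$. Copies are measured separately and without adaptation between them. Section~\ref{sec:review} gives the full definitions. The answer depends on the resources only through
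\begin{equation}\label{eq:b}
b(\lambda,T)=
\begin{cases}
T^D\lambda^{D-1} & \text{in } \R^D\ (D\geq1)\text{ and in } \Hy^{D+1}\ (D\geq2),\\
T\log_2(2\lambda T) & \text{in } \Hy^2 .
\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
Fix a lattice in one of these spaces and a sufficiently large $\kappa$. There are constants $c,C>0$ such that, for all $N\geq2$ and $\lambda,T\geq C$,
\begin{equation}\label{eq:main}
\tfrac14\exp\!\big(Ne^{-Cb}\big)\ \leq\ \SC(N,\lambda,T)\ \leq\ C\exp\!\big(Ne^{-cb}\big).
\end{equation}
The lower bound holds for all $\lambda,T\geq1$ and for arbitrary estimators, even if $O$ is restricted to projectors onto superpositions of two product states. The upper bound is attained by a Clifford device with an exactly unbiased single-shot estimator, whose variance is at most $C\exp(Ne^{-cb})\Tr O^2$ for every state and every Hermitian $O$.
\end{theorem}

Thus the Clifford guarantee is recovered, up to a constant factor, once $b$ is a large multiple of $\log N$. When $b$ is a small multiple of $\log N$, even $\exp(N^{0.99})$ copies are too few. Table~\ref{tab:cost} lists the resulting costs. On a line, extra sites do not improve the scaling. In two dimensions, negative curvature raises the constant-depth overhead from $\log N$ to a power of $N$. In higher dimensions, a hyperbolic bulk performs like a flat one with one dimension fewer.

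\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Bulk & $b$ & $\lambda$ at constant $T$ & $T$ at constant $\lambda$\\
\midrule
$\R$ & $T$ & impossible & $\Theta(\log N)$\\
$\Hy^2$ & $\quad T\log_2(2\lambda T)\quad$ & $N^{\Theta(1)}$ & $\quad\Theta(\log N/\log\log N)$\\
$\R^2$, $\Hy^3$ & $T^2\lambda$ & $\Theta(\log N)$ & $\Theta(\sqrt{\log N})$\\
$\R^D$, $\Hy^{D+1}$ $(D\geq2)$ & $T^D\lambda^{D-1}$ & $\Theta\big((\log N)^{1/(D-1)}\big)$ & $\Theta\big((\log N)^{1/D}\big)$\\
\bottomrule
\end{tabular}
\caption{Sites per system qubit $\lambda$, or depth $T$, necessary and sufficient for $\SC=O(1)$ when the other resource is a sufficiently large constant.}
\label{tab:cost}
\end{table}

The parameter $b$ has a minimal-cut meaning. In $\R^D$, a typical region containing $k$ system qubits has about $\lambda k$ sites. About $T(\lambda k)^{1-1/D}$ qubits can cross its boundary during the experiment. The scale $b$ is the value of $k$ at which this number falls below $k$. Beyond it, a snapshot cannot look maximally mixed on the region. We show that each such region multiplies the sample complexity by at least $1+e^{-O(b)}$. For the converse, we construct a circuit that scrambles cells of $\Theta(b)$ qubits with only $O(b)$ wires each, few enough to fit through the available cuts.

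Several ingredients have precedents. Separator arguments constrain quantum codes and their syndrome measurements \cite{BK,DBT}. Random product measurements detect low depth in the design lower bound of Ref.~\cite{Cui}, and losses exponential in the number of parties appear in local state discrimination \cite{LW}. Our circuit uses the code-based hashing idea of Ref.~\cite{IKOS}, overlapping blocks as in Refs.~\cite{SHH,LL,Cui}, and phases in alternating bases as in Ref.~\cite{NHMW}. Its readout uses GHZ-type pair bases \cite{Patel}, which were combined with exact 2-designs to obtain shadows in Ref.~\cite{MUB}. To our knowledge, the trade-off in Theorem~\ref{thm:main} is new.

Section~\ref{sec:review} fixes the model and recalls the Pauli learning rate. Section~\ref{sec:lower} proves the lower bound and applies it to tree and holographic circuits. Section~\ref{sec:upper} constructs the matching protocol and states the analogous result for unitary designs. Section~\ref{sec:conclusion} discusses limitations. The geometric constructions and the proof for designs are in the appendices.

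\section{Review of shadow estimation on a lattice}\label{sec:review}

A \emph{lattice} in Euclidean or hyperbolic space is a graph whose sites are points of the space, with the following properties for some constant $r_0$. Distinct sites are at least $1/r_0$ apart, and every point is within $r_0$ of a site. Edges have length at most $r_0$. The graph distance between two sites is at most $r_0$ times their distance in the space. A lattice has bounded degree. Examples are $\mathbb{Z}^D$ and the adjacency graphs of the $\{3,7\}$ and $\{5,4\}$ tilings used in Ref.~\cite{ZFIY}. Unspecified constants may depend on the lattice and on $\kappa$, but never on $N$, $\lambda$ or $T$.

In a $(\lambda,T)$ device, all qubits other than the $N$ system qubits start in $\ket0$. A round consists of arbitrary two-site unitaries on disjoint edges. Arbitrary single-site operations, including measurements and resets, are allowed before and after each round. Every operation may depend on all earlier outcomes from the same copy.

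A protocol applies one such device to each copy of an unknown state $\rho$. The devices may be random and correlated, and may differ from copy to copy. They may not depend on the observable or on outcomes from other copies. We define $\SC(N,\lambda,T)$ as the least number of copies for which some protocol has the following property. For every $\rho$ and every Hermitian $O$ with $\Tr O^2\leq1$, an estimate computed from $O$ and the record lies within $1/3$ of $\Tr(\rho O)$ with probability at least $2/3$.

The lower bound applies to a wider class. Let $q$ be a positive integer. A \emph{$(\lambda,q)$ network state} of $N$ qudits of dimension $d$ is the contraction of a tensor network on a subgraph with at most $\lambda N$ sites, with bond dimension at most $2^q$ and at most $q$ physical legs per site. A \emph{$(\lambda,q)$ network measurement} is a POVM whose elements have the form $\ket\psi\bra\psi$, with $\psi$ an unnormalized network state. The tensors, the subgraph and the positions of the legs may all depend on the outcome.

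Every device is a coarse graining of a network measurement with
\begin{equation}\label{eq:q}
q=2\kappa T .
\end{equation}
To see this, reveal the Kraus index of each single-site operation, and measure all qubits at the end. A complete record fixes every operation that was applied. Each two-site gate has operator Schmidt rank at most $4^\kappa$, and at most $T$ gates act on an edge. The amplitude of the record is therefore a tensor network of bond dimension at most $4^{\kappa T}$. This is the familiar area law for circuits assisted by classical communication \cite{PSC}.

For a random Clifford unitary $U$ on qubits, the \emph{Pauli learning rate} \cite{ZFIY} of a Pauli string $P$ is
\begin{equation}
w(P)=\Pr\big[\,UPU^\dagger\text{ is diagonal}\,\big].
\end{equation}
We label Pauli strings by $(x,z)\in\F_2^N\times\F_2^N$, with $P\propto X^xZ^z$. The identity $\sum_x(\ket x\bra x)^{\otimes2}=2^{-N}\sum_z Z^z\otimes Z^z$ gives, for any states $\rho$ and $\sigma$,
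\begin{equation}\label{eq:collision}
2^N\,\E_U\sum_x\bra xU\rho U^\dagger\ket x\bra xU\sigma U^\dagger\ket x=\sum_Pw(P)\Tr(P\rho)\Tr(P\sigma).
\end{equation}
For a set $Y$ of $n$ qubits we have $\sum_{\supp P\subseteq Y}\Tr(P\rho)^2=2^n\Tr\rho_Y^2\leq2^n$. By Cauchy--Schwarz,
\begin{equation}\label{eq:sumrule}
\sum_{\supp P\subseteq Y}\big|\Tr(P\rho)\Tr(P\sigma)\big|\leq2^n .
\end{equation}

\section{Lower Bound from Minimal Cuts}\label{sec:lower}

This section treats qudits of any dimension $d\geq2$. We first show that rank-deficient regions in the snapshots hide the relative phase of a cat state. We then show that the geometry forces many such regions to exist.

\subsection{Deficient Blocks and Cat States}

Let $E\geq0$ be an operator on several qudits. A nonempty set $B$ of qudits is a \emph{deficient block} of $E$ if $\Tr_{\bar B}E$ has rank at most $d^{|B|}/2$. If $\ket v$ is a unit vector on qudits outside $B$, then $B$ is also deficient for $\bra vE\ket v$, because the reduced operator on $B$ can only decrease. Put
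\begin{equation}
\gamma_k=\tfrac18\,[d(d+1)]^{-k}.
\end{equation}

\begin{lemma}\label{lem:overlap}
Suppose $E\geq0$ acts on $n$ qudits and has $m$ disjoint deficient blocks of size at most $k$. Let $\ket\alpha$ be a product of independent Haar-random single-qudit states. Then
\begin{equation}
\E_\alpha\sqrt{\bra\alpha E\ket\alpha}\leq e^{-m\gamma_k}\sqrt{d^{-n}\Tr E}.
\end{equation}
\end{lemma}

\begin{proof}
First take a state $\sigma$ of $j\leq k$ qudits with rank at most $d^j/2$, and set $\xi=d^j\bra\alpha\sigma\ket\alpha$. Then $\E\xi=1$ and $0\leq\xi\leq d^j$. In terms of generalized Pauli operators, $\xi=\sum_P\Tr(P^\dagger\sigma)\bra\alpha P\ket\alpha$. The second moment of a Haar-random qudit is $(I+\mathrm{SWAP})/[d(d+1)]$. Hence the random variables $\bra\alpha P\ket\alpha$ are orthogonal, with mean squares $(d+1)^{-|\supp P|}$. Since $\Tr\sigma^2\geq2d^{-j}$,
\begin{equation}
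\E(\xi-1)^2\geq(d+1)^{-j}\big(d^j\Tr\sigma^2-1\big)\geq(d+1)^{-j}.
\end{equation}
Using $(\sqrt\xi+1)^2\leq4d^j$, we obtain
\begin{equation}\label{eq:oneblock}
1-\E\sqrt\xi=\tfrac12\,\E\big(\sqrt\xi-1\big)^2\geq\frac{\E(\xi-1)^2}{8d^j}\geq\gamma_k .
\end{equation}

Now induct on $m$. The case $m=0$ is Jensen's inequality. For $m\geq1$ and $E\neq0$, let $B$ be one of the blocks, and define $\xi$ from $\sigma=\Tr_{\bar B}E/\Tr E$. For fixed $\alpha_B$, the operator $E'=\bra{\alpha_B}E\ket{\alpha_B}$ retains the other $m-1$ deficient blocks. It satisfies $d^{-(n-|B|)}\Tr E'=\xi\,d^{-n}\Tr E$. Apply the induction hypothesis to $E'$, and then average over $\alpha_B$ using Eq.~\eqref{eq:oneblock}.
\end{proof}

\begin{proposition}\label{prop:cat}
Consider a single-copy protocol on $N\geq2$ qudits without adaptation between copies. Suppose that every element of every POVM it uses has $m\geq1$ disjoint deficient blocks of size at most $k$. The blocks may depend on the element. If the protocol estimates the fidelity with every superposition of two product states to accuracy $1/3$ with probability $2/3$, on every input, then it uses at least $\frac13e^{2(m-1)\gamma_k}$ copies.
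\end{proposition}

\begin{proof}
Draw independent random product states $\alpha$ and $\beta$ on qudits $2,\dots,N$, and define the orthonormal states
\begin{equation}
\ket{\phi_\pm}=\frac{\ket{0,\alpha}\pm\ket{1,\beta}}{\sqrt2}.
\end{equation}
For a POVM $\{E_y\}$, write $E_y^0=\bra0E_y\ket0$ and $E_y^1=\bra1E_y\ket1$, where the contraction is on the first qudit. Both operators have at least $m-1$ deficient blocks. The total variation distance between the outcome distributions of $\phi_+$ and $\phi_-$ is
\begin{equation}
\sum_y\big|\re\bra{0,\alpha}E_y\ket{1,\beta}\big|\leq\sum_y\sqrt{\bra\alpha E_y^0\ket\alpha}\,\sqrt{\bra\beta E_y^1\ket\beta}.
\end{equation}
By independence and Lemma~\ref{lem:overlap}, its expectation is at most
\begin{equation}
e^{-2(m-1)\gamma_k}\sum_y\frac{\Tr E_y^0+\Tr E_y^1}{2d^{N-1}}=e^{-2(m-1)\gamma_k},
\end{equation}
where we used $\sum_yE_y^0=\sum_yE_y^1=I$.

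Given the classical randomness of the protocol, the outcomes on different copies are independent. For $n$ copies, the expected distance between the two distributions of records is thus at most $ne^{-2(m-1)\gamma_k}$. On the other hand, the fidelity with $\phi_+$ equals $1$ on $\phi_+$ and $0$ on $\phi_-$. A successful estimator forces the distance to be at least $1/3$ for every $\alpha$ and $\beta$.
\end{proof}

\subsection{Cutting the Bulk}

Let $\tau:[1,\infty)\to[1,\infty)$ be nondecreasing, with $\tau(2s)\leq\theta\tau(s)$ for some $\theta<2$. A graph has \emph{separators $\tau$} if the following holds for every subgraph with at most $s$ sites and every choice of nonnegative site weights. One can delete at most $\tau(s)$ sites so that each remaining component has at most half of the total weight. The geometries of interest have
\begin{equation}\label{eq:tau}
\tau(s)=C\times
\begin{cases}
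1&\text{for trees and lattices in }\R,\\
\log_2(4s)&\text{for lattices in }\Hy^2,\\
\sqrt s&\text{for planar graphs},\\
s^{1-1/D}&\text{for lattices in }\R^D\text{ or }\Hy^{D+1},\ D\geq2 .
\end{cases}
\end{equation}
These bounds are known \cite{LT,MTTV,BST,KB}, and Appendix~\ref{app:sep} recalls why they hold. The next lemma uses recursive division, as in Ref.~\cite{Fred}. We divide twice, because the system qubits may be distributed very unevenly.

\begin{lemma}\label{lem:cut}
Let a graph have degree at most $\Delta$ and separators $\tau$. Suppose $\lambda\geq1$ and the positive integer $k$ satisfies
\begin{equation}\label{eq:k}
k\geq\frac{8(\Delta+1)}{2-\theta}\,q\,\tau(\lambda k).
\end{equation}
Then, for every $(\lambda,q)$ network state $\psi$ on this graph, $\ket\psi\bra\psi$ has at least $N/(2k)$ disjoint deficient blocks of size at most $k$.
\end{lemma}

\begin{proof}
Let $s=\lambda k$. As long as some component of the network has more than $s$ sites, split it using unit weights. The components that are split while their size lies in $(2^is,2^{i+1}s]$ are pairwise disjoint, since splitting at least halves the size. There are at most $\lambda N/(2^is)=N/(2^ik)$ of them, and each costs at most $\theta^{i+1}\tau(s)$ deleted sites.

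Next, as long as some component carries more than $k$ physical legs, split it using the numbers of legs as weights. The same counting shows that there are at most $\sum_{i\geq0}N/(2^ik)=2N/k$ such splits. Each costs at most $\tau(s)$ sites. The total number $r$ of deleted sites therefore obeys
\begin{equation}
r\leq\Big(\frac{2\theta}{2-\theta}+2\Big)\frac{N\tau(s)}{k}=\frac{4N\tau(s)}{(2-\theta)k}\leq\frac{N}{2q(\Delta+1)}.
\end{equation}

Consider a final component with $n$ physical legs and $e$ bonds to deleted sites. The Schmidt rank of $\psi$ between its legs and all other legs is at most $2^{qe}$. If $n>qe$, this is at most $2^{n-1}\leq d^n/2$, and the legs form a deficient block. The components with $n\leq qe$ carry at most $q\Delta r$ legs in total, and the deleted sites carry at most $qr$. At least $N/2$ legs thus lie in deficient blocks, each of size at most $k$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
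For $\tau(s)=Cs^{1-1/D}$ with $D\geq1$, Eq.~\eqref{eq:k} holds with some $k=O(q^D\lambda^{D-1})$. For $\tau(s)=C\log_2(4s)$, it holds with some $k=O(q\log_2(2\lambda q))$. By Eq.~\eqref{eq:q}, $k=O(b)$ in every case. For qubits, $\gamma_k=6^{-k}/8$. With $m=\lceil N/(2k)\rceil$ we therefore have
\begin{equation}\label{eq:mgamma}
m\gamma_k\geq\frac{N6^{-k}}{16k}\geq Ne^{-Cb}.
\end{equation}
Refining a measurement can only help the estimator. Lemma~\ref{lem:cut} and Proposition~\ref{prop:cat} give $\SC\geq\frac13e^{-2\gamma_k}\exp(Ne^{-Cb})$. Finally, $\frac13e^{-2\gamma_k}\geq\frac13e^{-1/24}>\frac14$.
\end{proof}

\subsection{Tree and Holographic Circuits}

The proof used only the degree, the separators and the bond dimension. Every bounded-degree tree therefore obeys the lower bound of the line, and every bounded-degree planar graph obeys that of the flat plane. Taking $\lambda$, $q$ and $d$ constant gives the following.

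\begin{corollary}\label{cor:holo}
Fix $d$, $\lambda$, $q$ and $\Delta$. A protocol that uses $(\lambda,q)$ network measurements on planar graphs of degree at most $\Delta$, without adaptation between copies, needs $e^{\Omega(N)}$ copies for the fidelity task of Proposition~\ref{prop:cat}.
\end{corollary}

This covers both architectures of Ref.~\cite{ZFIY} at any fixed $d$. It continues to hold if the random tensors are replaced by optimized or correlated ones.

The obstruction is also present on subsystems. Suppose the bonds have dimension $d$, and that for some fixed $k$ every run of $k$ consecutive boundary legs can be cut off by fewer than $k$ bonds. This is the case whenever minimal cuts grow logarithmically. Every such run is deficient. Put the qudits outside an interval of length $n$ in the state $\ket0$, and apply Proposition~\ref{prop:cat} to the interval. Fidelity estimation on it then needs $e^{\Omega(n)}$ copies, uniformly in $N$.

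These statements concern fidelities, and do not conflict with the large-$d$ Pauli calculation of Ref.~\cite{ZFIY}. Small cuts favor the estimation of a Pauli string on an interval. The same cuts hide the coherence between two globally different states.

\section{Optimal Circuit}\label{sec:upper}

The matching protocol applies two layers of random phases and then measures in a basis of two-term superpositions. We first analyze it as an abstract circuit, and afterwards place it on the lattice.

\subsection{Construction}

The building block is a random diagonal Clifford unitary with a linear number of gates. It adapts the idea of Ref.~\cite{IKOS}: encode the input in a good code, and then randomize locally.

\begin{lemma}\label{lem:gadget}
For every $n$ there is a random diagonal Clifford unitary on $n$ qubits that maps $(x,z)\mapsto(x,z+Ax)$, where $Ax$ is uniform in $\F_2^n$ for every fixed $x\neq0$. It uses $O(n)$ one- and two-qubit Clifford gates, and $O(n)$ ancillas that start and end in $\ket0$.
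\end{lemma}

\begin{proof}
We use two published facts. First, there are a constant $\delta>0$ and binary $n'\times n$ matrices $G$, with $n'=O(n)$, such that $Gx$ has weight at least $\delta n'$ for all $x\neq0$ and can be computed with $O(n)$ XOR gates \cite{Spielman}. Second, there are graphs $\Gamma$ on $n'$ vertices, of degree bounded in terms of $\delta$, with an edge between any two disjoint vertex sets of size at least $\delta n'$. This follows from the existence of expanders and the expander mixing lemma \cite{HLW}.

On input $\ket v$, compute $y=Gv$ into ancillas with CNOT gates. Apply $\mathrm{diag}(1,i)$ to each qubit of $y$, and CZ to each edge of $\Gamma$, each independently with probability $1/2$. Then uncompute. Let $W$ be the symmetric binary matrix recording which gates were applied. The result is the phase $i^{f(v)}$, where $f(v)=y^{\mathsf T}Wy\bmod4$. Since
\begin{equation}
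f(v+x)=f(v)+f(x)+2v^{\mathsf T}G^{\mathsf T}WGx\pmod4,
\end{equation}
the action on Pauli strings is as claimed, with $A=G^{\mathsf T}WG$.

Let $x,u\neq0$. The bit $u^{\mathsf T}Ax=(Gu)^{\mathsf T}W(Gx)$ is a linear function of the independent random bits in $W$. If the supports of $Gu$ and $Gx$ share a position $i$, then $W_{ii}$ appears with coefficient one. Otherwise an edge $\{i,j\}$ of $\Gamma$ joins the two supports, and $W_{ij}$ appears with coefficient one. In both cases the bit is uniform. All nontrivial Fourier coefficients of the distribution of $Ax$ thus vanish.
\end{proof}

Fix $1\leq\ell\leq N$. Divide the qubits into $m=\lfloor N/\ell\rfloor$ consecutive \emph{cells}, each of size between $\ell$ and $2\ell$. Let $\Theta$ be the product of independent unitaries from Lemma~\ref{lem:gadget}, one for each pair of adjacent cells. If $m=1$, use one unitary on the single cell. With independent copies $\Theta_1,\Theta_2$ of $\Theta$ and the Hadamard gate $H$, set
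\begin{equation}\label{eq:U}
U=H^{\otimes N}\,\Theta_2\,H^{\otimes N}\,\Theta_1 .
\end{equation}

After applying $U$, choose one of the following readouts with probability $1/2$ each. We describe the estimator $\hat o$ at the same time, writing $Q=UOU^\dagger$.
\begin{enumerate}
\item Measure in the computational basis. On outcome $x$, set $\hat o=2Q_{xx}$.
\item Draw $a\in\F_2^N\setminus\{0\}$ and $t\in\{0,1\}$ uniformly. Pair each string $x$ with $y=x+a$, and order each pair by a rule depending only on $a$. Measure in the basis $(\ket x+s\,i^t\ket y)/\sqrt2$, with $s=\pm1$. Set $\hat o=4(2^N-1)\,s\re(i^tQ_{xy})$.
\end{enumerate}
The second readout needs only a staircase of gates on the qubit pairs $(1,2),(2,3),\dots$, which transforms $a$ into $(0,\dots,0,1)$. If the current entries $(a_j,a_{j+1})$ are $(1,0)$, apply SWAP. If they are $(1,1)$, apply CNOT with target $j$. Otherwise do nothing. Finally, measure the last qubit in the $X$ or $Y$ basis, according to $t$, and the others in the $Z$ basis.

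\subsection{Pauli Learning Rate and Variance}

\begin{proposition}\label{prop:var}
For every state $\rho$ and every Hermitian $O$,
\begin{equation}
\E\,\hat o=\Tr(\rho O),\qquad\E\,\hat o^2\leq8\exp\big(8N2^{-\ell}\big)\Tr O^2 .
\end{equation}
\end{proposition}

\begin{proof}
Fix $U$ and write $\varrho=U\rho U^\dagger$. In the second readout, the outcome $(x,y,s)$ has conditional probability $\frac12(\varrho_{xx}+\varrho_{yy})+s\re(i^t\varrho_{xy})$. Each setting $(a,t)$ has probability $1/[4(2^N-1)]$, and each unordered pair of distinct strings belongs to exactly one $a$. For complex $u$ and $v$ we have $\sum_t\re(i^tu)\re(i^tv)=\re(u\bar v)$. It follows that
\begin{align}
\E[\hat o\,|\,U]&=\sum_x\varrho_{xx}Q_{xx}+2\sum_{\{x,y\}}\re\big(\varrho_{xy}\overline{Q_{xy}}\big)=\Tr(\rho O),\\
\E[\hat o^2\,|\,U]&=2\sum_x\varrho_{xx}Q_{xx}^2+4(2^N-1)\sum_{x\neq y}\varrho_{xx}|Q_{xy}|^2\leq4\cdot2^N\sum_x\varrho_{xx}(Q^2)_{xx}.\label{eq:second}
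\end{align}
For $O\neq0$, let $\sigma=O^2/\Tr O^2$. Equation~\eqref{eq:collision} gives
\begin{equation}\label{eq:Z}
\E\,\hat o^2\leq4\mathcal Z\Tr O^2,\qquad\mathcal Z=\sum_Pw(P)\big|\Tr(P\rho)\Tr(P\sigma)\big| .
\end{equation}

We bound $\mathcal Z$ by a partition function of domain walls. For a set $R$ of cells, let $\|R\|$ be the number of qubits in it. Let $\Nb(R)$ consist of $R$ and its neighboring cells, and put $\partial R=\Nb(R)\setminus R$. Write $[x]$ for the set of cells on which a string $x$ is nonzero. By Lemma~\ref{lem:gadget}, $\Theta$ leaves $x$ unchanged and adds to $z$ a uniformly random string on $\Nb([x])$. Therefore $U$ maps $(x,z)$ to $(x',z')$, where
\begin{equation}
z'=z+\text{uniform on }\Nb([x]),\qquad x'=x+\text{uniform on }\Nb([z']).
\end{equation}
The image is diagonal exactly when $x'=0$.

Consider the event that $[z']=R$ and $x'=0$, and put $Y=R\cup\Nb([x])$. If the event is possible, then $P$ is supported in $Y$, because $z$ agrees with $z'$ outside $\Nb([x])$. Also $[x]\subseteq\Nb(R)$, so that $Y\subseteq\Nb(\Nb(R))$. The string $z'$ must vanish on $Y\setminus R$, which has probability $2^{-\|Y\setminus R\|}$. Given $z'$ with $[z']=R$, the condition $x'=0$ has probability $2^{-\|\Nb(R)\|}$. The exponents add up to $\|Y\|+\|\partial R\|$, and hence
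\begin{equation}
w(P)\leq\sum_R\ \sum_{\substack{R\subseteq Y\subseteq\Nb(\Nb(R))\\ \supp P\subseteq Y}}2^{-\|Y\|-\|\partial R\|}.
\end{equation}

Insert this into $\mathcal Z$. By Eq.~\eqref{eq:sumrule}, the sum over $P$ cancels the factor $2^{-\|Y\|}$. Suppose that $\partial R$ has $j$ cells. Then $\|\partial R\|\geq j\ell$. There are at most $4^j$ choices of $Y$, because each cell of $\partial R$ has at most one neighbor outside $R$. Given $\partial R$, there are at most $2^{j+1}$ choices of $R$, because each of the remaining runs of cells lies entirely inside or entirely outside $R$. Thus
\begin{equation}
\mathcal Z\leq\sum_{j=0}^m\binom mj2^{j+1}4^j2^{-j\ell}=2\big(1+8\cdot2^{-\ell}\big)^m\leq2\exp\big(8N2^{-\ell}\big).
\end{equation}
Together with Eq.~\eqref{eq:Z}, this proves the claim.
\end{proof}

For a Pauli observable, $Q^2=I$, and Eq.~\eqref{eq:second} gives $\E\,\hat o^2\leq4\cdot2^N$ even when $U$ is omitted. By the construction below, the staircase alone runs in constant depth on a line of $O(N)$ sites. The benchmark of $O(2^N)$ copies per $N$-qubit Pauli string can therefore be met in every geometry. The differences in Table~\ref{tab:cost} appear when the guarantee $O(\Tr O^2)$ is required for general observables.

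\subsection{Implementation by Fusion}

Regard the inputs, ancilla preparations and gates of a Clifford circuit as nodes joined by wires. Call it a \emph{chain circuit} with cell size $\ell$ if the nodes can be divided into $m=\lfloor N/\ell\rfloor$ groups of $O(\ell)$ nodes, with wires only within a group or between consecutive groups.

Our protocol is a chain circuit followed by single-qubit Pauli measurements. Assign to group $j$ the inputs and Hadamard gates of cell $j$, the two blocks acting on cells $j$ and $j+1$, and the staircase gates whose first qubit lies in cell $j$. A qubit of cell $j$ then meets only groups $j-1$ and $j$.

\begin{proposition}\label{prop:run}
For $\kappa$, $\lambda$ and $T$ above suitable constants, there is an integer $\ell$ with $c\min(b,N)\leq\ell\leq N$ such that every chain circuit with cell size $\ell$ can be run on a $(\lambda,T)$ device, up to a known Pauli operator on its output. The constants may depend on the constant in the group size $O(\ell)$.
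\end{proposition}

\begin{proof}
A \emph{layout} of width $\nu$ and height $h$ is a finite part of the lattice with distinguished sets $K_{j,u}$, for $1\leq j\leq m+1$ and $1\leq u\leq\nu$, called \emph{columns}. It must satisfy two conditions.
\begin{enumerate}
\item[(i)] Each column is connected and has $\Omega(h)$ sites. Each site lies in $O(1)$ columns.
\item[(ii)] For any permutations $\pi_1,\dots,\pi_m$ of $\{1,\dots,\nu\}$, there are paths from $K_{j,u}$ to $K_{j+1,\pi_j(u)}$, for all $j$ and $u$, such that each site lies on $O(1)$ paths.
\end{enumerate}
For positive integers $\mu$ and $h$, Appendix~\ref{app:layout} constructs layouts with $O(m\nu h\mu)$ sites and
\begin{equation}\label{eq:nu}
\nu=(\mu h)^{D-1}\ \text{ in }\R^D\text{ and }\Hy^{D+1},\qquad\nu=\lceil\log_2(2\mu h)\rceil\ \text{ in }\Hy^2,
\end{equation}
with $D$ as in Eq.~\eqref{eq:b}. Take $\ell=\nu h$ and suppose $\ell\leq N$. The layout then has $O(\mu N)$ sites. Distribute the nodes of group $j$ over the columns $K_{j,u}$, with $O(h)$ nodes per column and $O(1)$ per site.

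We run the circuit by gate teleportation \cite{GC}, which is the fusion procedure used in Ref.~\cite{ZFIY}. Prepare the Choi state of each gate at its site. For each wire, perform a Bell measurement on the qubits at its two ends. These measurements act on disjoint qubits, so their order is irrelevant. They implement the circuit with a known Pauli operator inserted on each wire. Since the gates are Clifford, these operators can be moved to the output.

It remains to schedule the Bell measurements. The wires define a multigraph on the columns, with degree $O(h)$. Greedy coloring divides them into $O(h)$ batches, such that each column meets at most one wire in a batch. Within a batch, the wires between consecutive groups define partial permutations and can be routed by (ii). A wire from $K_{j,u}$ to $K_{j,u'}$ is sent to $K_{j+1,u'}$ and back, which takes two more applications of (ii). By (i), the pieces can be joined to each other and to the nodes inside the columns. Each batch is thus represented by paths that use each site $O(1)$ times.

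A Bell measurement between the ends of a path is performed by creating an EPR pair on each edge and making a Bell measurement at each site. A batch takes $O(1)$ rounds and $O(1)$ qubits per site, which are then reset. The whole circuit takes $O(h)$ rounds.

Finally, choose $\mu=\lfloor\lambda/C'\rfloor$ and $h=\lfloor T/C'\rfloor$, with $C'$ large enough to absorb the constants. Equation~\eqref{eq:nu} gives $\ell=\Theta(b)$. If this exceeds $N$, decrease $\mu$ or $h$ one unit at a time until $\ell\leq N$. Each step changes $\ell$ by a bounded factor, and $\ell=1$ when $\mu=h=1$. The process therefore stops with $cN\leq\ell\leq N$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Use the cell size from Proposition~\ref{prop:run}. The known Pauli operator only flips the outcomes of the final measurements, and is removed in post-processing. If $b\leq N$, then $8\cdot2^{-\ell}\leq e^{-c'b}$ for some $c'>0$, once $\lambda$ and $T$ exceed a constant. If $b>N$, then $8N2^{-\ell}=O(1)$. In both cases Proposition~\ref{prop:var} bounds the variance by $\Lambda\Tr O^2$, with $\Lambda=O\big(\exp(Ne^{-c'b})\big)$. By Chebyshev's inequality, the mean of $\lceil27\Lambda\rceil$ shots has the required accuracy.
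\end{proof}

With median-of-means estimation \cite{HKP}, the same device predicts $M$ observables with $\Tr O^2\leq1$ to accuracy $\epsilon$, with failure probability $\eta$, from $O(\Lambda\epsilon^{-2}\log(2M/\eta))$ copies. Each shot requires one matrix element of $O$ between stabilizer states. No measurement channel has to be inverted numerically.

\subsection{Unitary Designs}

The same methods determine the cost of a related task. Let $\Phi$ be the two-copy twirling channel of a random unitary, and let $\Phi_H$ be that of the Haar measure. The ensemble is a 2-design of \emph{relative error} $\epsilon$ if $\Phi-(1-\epsilon)\Phi_H$ and $(1+\epsilon)\Phi_H-\Phi$ are completely positive. A device implements the ensemble if it draws a unitary and then applies it to the system qubits, whatever the intermediate measurement outcomes.

\begin{theorem}\label{thm:design}
Fix a lattice and $\kappa$ as in Theorem~\ref{thm:main}. There are constants $c,C>0$ such that the following holds for all large $N$. No $(\lambda,T)$ device with $\lambda,T\geq1$ and $b\leq c\log N$ implements a unitary 2-design of relative error $1/2$. If $\lambda,T\geq C$ and $b\geq C\log N$, some $(\lambda,T)$ device does.
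\end{theorem}

The proof is in Appendix~\ref{app:design}. On a square lattice at constant depth, these designs thus cost $\Theta(N\log N)$ qubits. For second moments and constant error, this replaces the $N\,\mathrm{polylog}\,N$ bound of Ref.~\cite{Foxman} by a tight one.

\section{Conclusion}\label{sec:conclusion}

We have shown that depth, volume and curvature enter the sample complexity of classical shadows on a lattice through one scale $b$. It is the number of system qubits in a region at which the minimal cut becomes a bottleneck. The optimal number of copies is of order $\exp(Ne^{-\Theta(b)})$, so the guarantee of global Clifford measurements requires $b$ of order $\log N$. A hyperbolic tiling with linear volume and fixed bond dimension has constant $b$, and no choice of tensors removes its exponential cost.

The obstruction is geometric. The wiring graph of our circuit has bounded degree and $O(N)$ nodes for every $\ell$. Hardware with that connectivity could run it in constant depth and linear volume. The overheads in Table~\ref{tab:cost} are the cost of fitting such a graph into a given space.

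The results have three limitations. First, the bounds match only up to a constant factor multiplying $b$, and the constants from codes and expanders are large. We do not claim a practical advantage at present system sizes. Second, the upper bound lets the designer place the system qubits. A prescribed placement may cost more, although the lower bound covers all placements. Third, the lower bound excludes adaptation between copies. An adaptive experiment could first learn the two product states in our hard instance, so a different argument would be needed in that setting. It also remains open to find a matching minimal-cut formula for an arbitrary graph with a prescribed boundary.

\appendix

\section{Derivation of the Separator Bounds}\label{app:sep}

We verify Eq.~\eqref{eq:tau}. It suffices to leave components whose weight is at most a fixed fraction, less than one, of the total. Repeating the step a bounded number of times on the heaviest component then reaches one half.

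In a tree, delete a weighted centroid. On a lattice in $\R$, delete the sites within $r_0$ of a weighted median. For planar graphs, the Lipton--Tarjan theorem \cite{LT} gives a set of at most $2\sqrt{2s}$ sites whose deletion leaves components with at most $2/3$ of the weight.

Now take at most $s$ weighted sites of a lattice in $\R^n$ or $\Hy^n$, with $n\geq2$. By the centerpoint theorem, there is a point $o$ such that every open half-space whose boundary contains $o$ has at most a fraction $n/(n+1)$ of the weight. This also holds in $\Hy^n$, because hyperbolic half-spaces are Euclidean half-spaces in the Klein model. Choose a uniformly random hyperplane through $o$, and delete the sites within $r_0$ of it. No remaining edge crosses the hyperplane.

Consider a site at distance $r$ from $o$, in a direction at angle $\varphi$ to the normal. Its distance $\zeta$ from the hyperplane satisfies $\zeta=r|\cos\varphi|$ in $\R^n$, and $\sinh\zeta=\sinh r\,|\cos\varphi|$ in $\Hy^n$. Since $\Pr[|\cos\varphi|\leq\epsilon]=O(\epsilon)$, the site is deleted with probability $O(1/(1+r))$ or $O(e^{-r})$, respectively.

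A ball of radius $r$ contains $O((1+r)^n)$ sites in $\R^n$ and $O(e^{(n-1)r})$ sites in $\Hy^n$. The $j$th closest site to $o$ is therefore deleted with probability $O(j^{-1/n})$ or $O(j^{-1/(n-1)})$. Summing over $j\leq s$, the expected number of deleted sites is $O(s^{1-1/n})$ in $\R^n$, $O(\log_2(4s))$ in $\Hy^2$, and $O(s^{1-1/(n-1)})$ in $\Hy^n$ for $n\geq3$. Some hyperplane does at least as well as the average.

The doubling condition on $\tau$ holds with $\theta=2^{1-1/D}$ for $s^{1-1/D}$, and with $\theta=3/2$ for $\log_2(4s)$.

\section{Construction of the Layouts}\label{app:layout}

It is enough to build each layout in an auxiliary graph drawn in the space, with uniformly separated vertices and edges of bounded length. To transfer it to the given lattice, send each vertex to a nearest site and each edge to a lattice path of bounded length. Only $O(1)$ auxiliary vertices lie within a bounded distance of any site. Conditions (i) and (ii), and the bound on the number of sites, are thus preserved up to constants.

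\subsection{Flat Space}

Let $L=\mu h$ and $L'=2DL$. Take the bar
\begin{equation}
\{1,\dots,L\}^{D-1}\times\{1,\dots,(m+1)L'\}\subset\mathbb Z^D .
\end{equation}
Index the columns by the $\nu=L^{D-1}$ points $u$ of the cross section, and set
\begin{equation}
K_{j,u}=\{u\}\times\{(j-1)L'+1,\dots,jL'\}.
\end{equation}
The columns are disjoint and connected, and have at least $h$ vertices each. The bar has $O(m\nu L)=O(m\nu h\mu)$ vertices.

For (ii) we use routing by matchings \cite{ACG}. Let $\mathrm{rt}(\mathcal G)$ be the number of layers of disjoint nearest-neighbor transpositions needed to realize an arbitrary permutation of a graph $\mathcal G$. A path on $L$ vertices has $\mathrm{rt}\leq L$, and Cartesian products satisfy $\mathrm{rt}(\mathcal G\times\mathcal G')\leq2\,\mathrm{rt}(\mathcal G)+\mathrm{rt}(\mathcal G')$. Every permutation $\pi_j$ of the cross section is therefore a product of $L'$ layers.

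Start a path at the first vertex of each $K_{j,u}$. Alternately apply one layer and advance one step along the bar. After $L'$ steps the path reaches $K_{j+1,\pi_j(u)}$. Each vertex lies on at most three paths. For $D=1$ the cross section is a point, and no transpositions are needed.

\subsection{Hyperbolic Space}

Use coordinates $(r,x)\in\R\times\R^D$ on $\Hy^{D+1}$, with metric
\begin{equation}
ds^2=dr^2+e^{2r}|dx|^2 .
\end{equation}
Two points at the same height $r$ have distance $2\operatorname{arsinh}(e^r|x-x'|/2)$. The integer points at $r=0$ form a uniformly separated copy of $\mathbb Z^D$ with edges of bounded length. For $D\geq2$, we place the flat layout there.

In $\Hy^2$ the radial direction gives an additional logarithm. Let $L=\nu=\lceil\log_2(2\mu h)\rceil$ and $L'=4L$. Start from the two-dimensional bar above, with rows $u=1,\dots,L$ and horizontal coordinate $x$. Subdivide every horizontal edge of row $u$ into $2^u$ equal edges, and draw that row at height $r=u\ln2$. All edges then have length at most $1$, and all vertices are at least $\ln2$ apart. Since $2^L\leq4\mu h$, the number of vertices is $O(mL2^L)=O(m\nu h\mu)$. Subdivision preserves the paths required by (ii).

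The lower rows may have fewer than $h$ vertices per column, so we enlarge the columns. Put $x_{j,u}=(j-1)L'+u$. Let $K_{j,u}$ consist of the $j$th segment of row $u$, the whole vertical line at $x=x_{j,u}$, and the vertices of the top row with $x_{j,u}\leq x<x_{j,u}+1$. This set is connected and has at least $2^L\geq h$ vertices. Each vertex lies in at most three columns. This proves (i).

\section{Proof of Theorem~\ref{thm:design}}\label{app:design}

\subsection{Lower Bound}

Suppose a device implements a random unitary $V$. Run it on $\ket{0^N}$, fix a complete record of nonzero probability, and project the ancillas onto a basis state of nonzero amplitude. The argument for Eq.~\eqref{eq:q} shows that $V\ket{0^N}$ is a $(\lambda,2\kappa T)$ network state.

Let $\xi=2^N|\bra\alpha V\ket{0^N}|^2$, with $\alpha$ a random product state. Then $\E\xi=1$. Lemmas~\ref{lem:overlap} and~\ref{lem:cut} and Eq.~\eqref{eq:mgamma} give $\E\sqrt\xi\leq\exp(-Ne^{-Cb})$. If $V$ is a 2-design of relative error $1/2$, then $\E\xi^2\leq3$, because the Haar value is less than $2$. By H\"older's inequality,
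\begin{equation}
1=(\E\xi)^3\leq\big(\E\sqrt\xi\big)^2\,\E\xi^2\leq3\exp\big(-2Ne^{-Cb}\big).
\end{equation}
Hence $Ne^{-Cb}\leq1$, that is, $b\geq(\ln N)/C$.

\subsection{Upper Bound}

We first build an accurate 2-design on $n$ qubits with $O(n)$ gates, by alternating bases as in Ref.~\cite{NHMW}. One step consists of the unitary of Lemma~\ref{lem:gadget} followed by $H^{\otimes n}$. On nonidentity Pauli strings it acts as a doubly stochastic Markov chain. It sends $(x,z)$ to $(u,x)$ with $u$ uniform if $x\neq0$, and it sends $(0,z)$ to $(z,0)$.

Run three steps from any nonidentity string. Except with probability $O(2^{-n})$, both of the last two steps draw a fresh uniform string. The result is within $O(2^{-n})$ of the uniform distribution in total variation. By submultiplicativity, $3j$ steps give distance at most $(C2^{-n})^j$.

Prepend a uniformly random Pauli operator. The two-copy twirl then annihilates $P\otimes P'$ for $P\neq P'$, and acts on $P\otimes P$ by this Markov chain. The Haar twirl has the same form, with the uniform distribution. Expanding in the Pauli basis shows that the two channels differ by at most $2^{O(n)}(C2^{-n})^j$ in diamond norm. The relative error of a 2-design on $n$ qubits is at most $2^{4n}$ times its diamond-norm error \cite{BHH}. For a suitable constant $j$ and all large $n$, we thus obtain relative error at most $2^{-n}$ with $O(n)$ gates.

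Apply independent unitaries of this kind to pairs of adjacent cells in two layers, first to the pairs $(1,2),(3,4),\dots$ and then to $(2,3),(4,5),\dots$. If there is only one cell, apply one unitary to it. We use the gluing lemma of Ref.~\cite{SHH}. Let $A$, $B$, $B'$ be disjoint sets of qubits, with $|B|$ above an absolute constant. If independent unitaries on $AB$ and $BB'$ are 2-designs of relative errors $\epsilon_1$ and $\epsilon_2$, their product is a 2-design on $ABB'$ whose relative error $\epsilon$ obeys
\begin{equation}
1+\epsilon\leq(1+\epsilon_1)(1+\epsilon_2)\big(1+O(2^{-|B|})\big).
\end{equation}
Add the blocks from left to right. Each new block overlaps the preceding ones in one cell, and multiplies their product on the left or on the right. The full circuit has relative error at most $\big(1+O(2^{-\ell})\big)^m-1$.

This is a chain circuit, so Proposition~\ref{prop:run} applies with $\ell\geq c\min(b,N)$. For large $N$ and $b\geq C\log N$ with $C$ large, the error is at most $1/2$. To return each output to its original position, end its wire with an identity gate placed at the site of the corresponding input. Feedforward then removes the known Pauli operator. \qed

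\end{document}
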